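# The Cost of Subquery Decomposition in Query-Aware Flow Diffusion: Tight Bounds for Relation Tracing on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-aware flow diffusion retrieves evidence by reweighting a knowledge graph for each query and spreading mass from seed nodes. Complex questions are split into subqueries whose results are united. We determine the cost of this design for following a random chain of $L$ relations in a random graph with a fixed number $m\ge2$ of permutation relations. Cost is the largest of the embedding length in bits, the diffusion budget, and the number of subqueries. With a single diffusion, the product of the budget and the node and query embedding lengths has a sharp threshold at $(2m-1)^{(1+o(1))L}$. With parallel subqueries, the optimal cost drops to $\exp\Theta(\sqrt{L\log L})$, and the Product weights of QAFD-RAG attain it. With $r\le L/\log^4L$ rounds, each restarted at the furthest correct node, it is $\exp\Theta(\sqrt{(L/r)\log(L/r)})$. The lower bounds allow arbitrary graph-dependent embeddings, and arbitrary seed scores and symmetric nonnegative weights computed from them. They require the logarithm of the graph size to exceed a constant times both $L$ and the diameter of the retrieved components. For given $L$ and budget, every sufficiently large graph meets this condition.

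## 1 Introduction

Graph-based retrieval-augmented generation (RAG) is meant for questions whose evidence lies several hops from the entities they mention. QAFD-RAG (Zhou et al., 2026) weights each edge by how well its endpoints match the query, and then runs a local flow diffusion (Fountoulakis et al., 2020). For harder questions it runs one diffusion per subquery and takes the union. The attraction is that a single round of retrieval might replace a long sequence of agent calls, at a cost that does not grow with the graph.

The recovery theorem behind this design assumes that relevant nodes already have embeddings near the query and that all other nodes are well separated from it. It does not say whether one index can have this property for the many multi-hop queries it must serve. Shirzad et al. (2026) show that dense retrieval needs very long embeddings to trace chains of relations. Their bound concerns scoring nodes one at a time, so it leaves open what diffusion and decomposition can add.

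> **Q:** How large must the embeddings, the budget and the number of subqueries be for query-aware diffusion to follow an $L$-hop chain, and how much do further rounds help?

We answer this for random queries on random graphs with $m\ge2$ permutation relations, as $L\to\infty$. Write $b=2m-1$. The lower bounds concern symmetric weights and graphs that are large compared with what is retrieved (Assumption 1).

**C1. Parallel subqueries.** The optimal one-round cost is $\exp\Theta(\sqrt{L\log L})$ (Theorem 4). The upper bound uses the Product weights and the union rule of QAFD-RAG, with a new index and new subqueries. No other index, scorer or decomposition improves the order of the exponent.

**C2. Rounds.** With $r\le L/\log^4L$ rounds of restarting, the same law holds with $L/r$ in place of $L$ (Theorem 4). Polynomial cost therefore needs more than $L/\log^4L$ rounds.

**C3. A single holistic query.** For one diffusion, the product of the budget, the node embedding length and the query embedding length has threshold $b^{(1+o(1))L}$ (Theorem 5). With embeddings of $e^{o(L)}$ bits, the best weighting has the same budget exponent as unweighted diffusion.

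**Notation.** Logarithms are natural unless a base is shown. Asymptotics refer to $L\to\infty$. Constants may depend on $m$ and on a parameter $\eta$, but never on the graph size $n$. A word is *reduced* if no letter is followed by its inverse. We write $w_{\le j}$ for the prefix of $w$ of length $j$.

## 2 Methodology

### 2.1 Framework Overview

We use the relation-tracing graphs of Shirzad et al. (2026), and allow relations to be followed in either direction.

**Definition 1 (Relation tracing).** The graph $G$ has node set $[n]$ and $m$ independent uniformly random permutations, called relations. Each relation $\sigma$ joins $v$ to $v\sigma$ by an edge labelled $\sigma$. The $2m$ *letters* are the relations and their inverses. A query consists of a uniform node $s$ and a uniform reduced word $w$ of length $L$, independent of each other and of $G$. Its path is $u_j=sw_{\le j}$ for $0\le j\le L$, and its answer is $u_L$.

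For symmetric weights $W\ge0$ with Laplacian $\mathcal L$, flow diffusion solves

$$\min_{\mathbf x\ge0}\ \tfrac12\mathbf x^\top\mathcal L\mathbf x+\mathbf x^\top(\mathbf T-\boldsymbol\Delta),\tag{1}$$

where $\boldsymbol\Delta$ is the source and $\mathbf T$ gives the sink capacities. Our lower bounds cover a larger class of processes.

**Definition 2 (Diffusion).** Let $\boldsymbol\Delta\ge0$ and $\|\boldsymbol\Delta\|_1\le B$. A *diffusion with budget $B$* is a vector $\mathbf x\ge0$ whose mass vector $\boldsymbol\mu=\boldsymbol\Delta-\mathcal L\mathbf x$ is nonnegative and satisfies $\mu_v\ge1$ whenever $x_v>0$. It *retrieves* the set $\{v:\mu_v\ge1\}$, which has at most $B$ nodes.

If all capacities are at least one, this includes the optimum of (1) and every iterate of the push algorithm of QAFD-RAG. After rescaling, it also includes PageRank push (Andersen et al., 2006) with restart probability $\alpha$ and a uniform residual threshold $\epsilon$, with $B=1/(\alpha\epsilon)$.

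**Definition 3 (Retriever).** A retriever has positive integer parameters $K,B,D,D_q$. Its *cost* is their maximum.

- *Indexing stage.* As arbitrary functions of $G$, it computes a $D$-bit embedding $\mathbf e_v$ and a $D_q$-bit query-side embedding $\mathbf g_v$ for each node, and at most $\sqrt n$ bits of global parameters $\mathbf p$.
- *Query stage.* It receives $q=(w,s,\mathbf g_s,\mathbf p)$ and runs $K$ subqueries. Each subquery scores nodes by a function of $(q,v,\mathbf e_v)$ and takes the top $B$ as seeds, breaking ties in a fixed order. It weights the edge from $u$ to $v=u\sigma$ by a nonnegative function of $(q,u,\mathbf e_u,\sigma,v,\mathbf e_v)$. It then runs any diffusion with budget $B$ whose source is supported on its seeds. The output is the union of the retrieved sets.

The scoring and weighting functions are arbitrary, but are fixed before $G$ is drawn.

Thus the scorers see the whole question, the node names and the relation labels. The embeddings may come from a graph neural network, and $\mathbf p$ may hold weights trained on this very graph. Independent randomness is allowed, since it can be fixed by averaging.

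An *$r$-round retriever* keeps a position $j$, initially $0$. In each round it runs a query stage with $q=(w,j,u_j,\mathbf g_{u_j},\mathbf p)$, using functions that may depend on the round. An ideal reader then advances $j$ to the largest $j'>j$ for which $u_{j'}$ was retrieved, if there is one. The retriever *succeeds* if it ends with $j=L$.

**Assumption 1 (Locality).** For some integer $h\ge3L$, we have $n\ge b^{20h}$, and every connected component of the set retrieved by any one diffusion has diameter at most $h$.

The diameter condition is automatic when $h\ge B$. So the assumption places no restriction on the retriever once $n\ge b^{20\max(B,3L)}$. For components of diameter $O(L)$, graphs of size $b^{O(L)}$ suffice.

### 2.2 Checkpoint Subqueries

A node does not know which hop of the query it is serving. Our construction colours the nodes at random, and each subquery guesses the colours of every $k$-th node on the path. Under the correct guess, a node can recognise that it is on the path by looking fewer than $k$ steps backwards.

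**Algorithm 1 (Checkpoint subqueries).** The parameters are a window length $L'$ and a spacing $k$. Put $\nu=\lceil\log_2L\rceil$ and $N=8(b+2)(L'+1)^2$.

1. *Index.* Draw independent uniform colourings $\chi_1,\dots,\chi_\nu:[n]\to[N]$. Let $\mathbf e_v\in\{0,1\}^D$ be the indicator vector of the triples $(i,a,\chi_i(va))$, over $i\le\nu$ and reduced words $a$ with $|a|<k$.
2. *Window.* Renumber so that the current node is $u_0$ and the next letters are $w_1,\dots,w_l$. Here $l=L'$, or fewer if the query ends sooner. Put $j^*=k\lfloor j/k\rfloor$.
3. *Subqueries.* For each $i\le\nu$ and each sequence of colours $z_0,z_k,\dots,z_{l^*}$, let $\mathbf q$ be the indicator vector of the triples $(i,(w_{j^*+1}\cdots w_j)^{-1},z_{j^*})$ for $0\le j\le l$.
4. *Diffusion.* For each $\mathbf q$, solve (1) with unit capacities, mass $l+2$ at $u_0$, and weights
$$W(u,v)=e^{-\|\mathbf e_u-\mathbf e_v\|^2/D}\,e^{-\gamma\|\mathbf e_u-\mathbf q\|^2}\,e^{-\gamma\|\mathbf e_v-\mathbf q\|^2},\qquad e^{2\gamma}=3(b+1)(l+2)^3.$$
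Skip any instance that has no solution, and return the union.

These are the Gaussian-kernel Product weights analysed by Zhou et al. (2026).

## 3 Retrieval Guarantees and Matching Lower Bounds

**Theorem 4 (Subqueries and rounds).** Fix $m\ge2$. There are constants $c_1,c_2>0$ such that the following hold under Assumption 1 whenever $L'=\lceil L/r\rceil\ge\log^4L$.

(i) Algorithm 1 with $k=\lceil\sqrt{L'\log L'}\rceil$ has cost at most $\exp(c_2\sqrt{L'\log L'})$. It succeeds within $r$ rounds with probability $1-o(1)$.

(ii) Every $r$-round retriever of cost at most $\exp(c_1\sqrt{L'\log L'})$ succeeds with probability $o(1)$.

For $r=1$, the subqueries never communicate, yet their union finds the answer at a cost far below the $b^L$ nodes within distance $L$. A single diffusion cannot do this.

**Theorem 5 (One diffusion).** Fix $m\ge2$ and $\eta\in(0,1)$. Let $K=r=1$, and suppose Assumption 1 holds.

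(i) For all integers $k_1,k_2\ge0$ with $k_1+k_2\le L$, some retriever with
$$D_q=O(Lb^{k_1}),\qquad D=O(Lb^{k_2}),\qquad B=O(L+b^{L-k_1-k_2})$$
succeeds with probability $1-o(1)$.

(ii) Every retriever with $B\,D\,D_q\le b^{(1-\eta)L}$ succeeds with probability $o(1)$.

So each hop costs a factor $b$, paid in the query embedding, the node embeddings, or the budget. Both lower bounds come from one trade-off.

**Theorem 6 (General trade-off).** Fix $m\ge2$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $L$ and all integers $1\le J\le\sqrt L$. Put $D_*=D_q$ if $J=1$, and $D_*=D+D_q$ otherwise. Suppose a one-round retriever satisfies Assumption 1 and

$$K\le L^{cJ},\qquad B\,D\,D_*\le b^{(1-\eta)\lfloor L/J\rfloor}.$$

Then it retrieves some node $swa$, with $wa$ reduced and $|wa|\le h$, with probability at most $L^{-cJ}+e^{-L^{1/3}}$.

Taking $a$ empty gives the answer node. Taking $J$ constant shows that polynomially many subqueries still leave a cost exponential in $L$.

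The main difficulty is that a diffusion is not a sequence of local decisions. The split of mass at a node depends on distant weights, and the amount of remaining mass could itself act as a hop counter. The proof has three parts.

1. A small random electrical network around a stretch of the path certifies a lower bound on the budget.
2. The embeddings in that network are too short to reveal that it lies on the path. We may therefore move it to an independent random location.
3. At a random location, the certificate is nearly $b$ per hop for every choice of weights.

Using $J$ stretches makes the failure probability small enough for a union bound over subqueries. Full proofs are in Appendix A2.

## 4 Conclusion, Limitations, and Future Work

For relation tracing on large random graphs, one query-aware diffusion has exponential cost. Parallel decomposition lowers the cost to $\exp\Theta(\sqrt{L\log L})$, and polynomial cost requires nearly as many rounds as hops.

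The results are asymptotic in $L$ and concern graphs with no semantic structure beyond their relations. The lower bounds do not cover asymmetric weights, ranking by exact PageRank, or agents that carry more than the current path node between rounds. We do not know whether the diameter condition can be removed when $n=b^{O(L)}$. The best constant in Theorem 4 is also open.

## References

- N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 2002.
- N. Alon, R. Yuster, U. Zwick. Color-coding. *Journal of the ACM*, 1995.
- R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
- K.-M. Chung, H. Lam, Z. Liu, M. Mitzenmacher. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. *STACS*, 2012. arXiv:1201.0559.
- S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.
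- K. Fountoulakis, D. Wang, S. Yang. $p$-Norm flow diffusion for local graph clustering. *ICML*, 2020.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.
- B. Gerencsér, V. Harangi. Mutual information decay for factors of i.i.d. *Ergodic Theory and Dynamical Systems*, 2019. arXiv:1703.04387.
- R. Lyons, R. Pemantle, Y. Peres. Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory and Dynamical Systems*, 1995.
- H. Shirzad, F. Wenkel, D. Beaini, D. Sutherland, E. Noutahi. SeedER: Seed-Expand-Retrieve for efficient knowledge graph retrieval. arXiv:2605.23753, 2026.
- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- S. Yang, K. Fountoulakis. Weighted flow diffusion for local graph clustering with node attributes: an algorithm and statistical guarantees. *ICML*, 2023.
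- Z. Zhou, D. Ataee Tarzanagh, S. Didari, et al. Query-aware flow diffusion for graph-based RAG with retrieval guarantees. *ICLR*, 2026. arXiv:2605.18775.

# Appendix

## A1 Extended Related Work

**Recovery by weighted diffusion.** Yang and Fountoulakis (2023) and Zhou et al. (2026) prove recovery when attributes separate the target from its surroundings. We reuse their leakage argument in the last step of Theorem 4(i). Our concern is the cost of producing that separation.

**Limits of embeddings.** Weller et al. (2025) give dimension lower bounds for inner-product retrieval. The closest work is Shirzad et al. (2026). They show that dense retrieval needs $\Omega((n/B)\log(n/B))$ bits per node to place the answers of logarithmic-length relation queries in the top $B$. They also show that an $L$-layer query-conditioned network solves the task. Our results cover retrievers that combine dense seed selection with diffusion. They are average-case and come with matching upper bounds.

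**Techniques.** Algorithm 1 uses random colours in the spirit of color-coding (Alon et al., 1995). Gerencsér and Harangi (2019) prove sharp decay of normalised mutual information for factors of i.i.d. on regular trees. Their extremal example lists the labels in a ball, as our indexes do. Lemma 8 is a related statement for arbitrary embeddings of a finite random graph. It treats embeddings as advice about a random object, as in Unruh (2007) and Coretti et al. (2018). Lemma 11 uses the stationary non-backtracking walk of Alon et al. (2002). It combines stationarity with the conductance recursion on trees, as Lyons et al. (1995) do.

## A2 Proof of Main Results

There are at most $2b^i$ reduced words of length at most $i$. Call a node $v$ *tree-like* if $a\mapsto va$ is injective on reduced words of length at most $6h$. Exposing edges one at a time shows that a given node fails to be tree-like with probability $O(b^{12h}/n)=O(b^{-8h})$.

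We use two published results.

**(F)** (Friedman, 2008, Theorem 1.1.) There is $\lambda_*=\lambda_*(m)<1$ such that, with probability $1-O(1/n)$, all eigenvalues of the normalised adjacency matrix of $G$ other than the top one have absolute value at most $\lambda_*$.

**(C)** (Chung et al., 2012, Claim 3.2.) Suppose the transition operator of a stationary finite Markov chain has $L^2$ norm at most $1-\kappa$ on mean-zero functions, where $\kappa>0$. For $f$ with values in $[0,1]$, the average of $f$ over $t$ steps is below $\mathbb Ef-\epsilon$ with probability $O(e^{-\kappa\epsilon^2t/36})$.

### A2.1 Proof of Theorem 4(i)

Algorithm 1 has $K\le\nu N^{L'/k+1}$, $D\le2\nu Nb^k$ and $B=L'+2$, and it needs no query-side embedding. Since $\nu\le L'$, this gives the cost bound. The diameter condition holds because $B\le h$.

Assume $s$ is tree-like. Fix a window and a colouring $\chi_i$, and consider the correct guess $z_{j^*}=\chi_i(u_{j^*})$. The embedding of $u_j$ contains the triple indexed by $j$. If $v\ne u_j$, then $v(w_{j^*+1}\cdots w_j)^{-1}\ne u_{j^*}$, so $\mathbf e_v$ contains that triple with probability $1/N$.

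There are at most $(b+2)(L'+1)^2$ pairs $(v,j)$ with $v$ on or adjacent to the window's path. Hence, with probability at least $7/8$, the product $\langle\mathbf e_v,\mathbf q\rangle$ is $1$ on this path and $0$ on its outside neighbours. The probability that some window has no such colouring is at most $L8^{-\nu}=o(1)$.

Take such a subquery. All node embeddings have the same norm. After a common rescaling, path edges therefore have weight at least $e^{4\gamma-1}$, and edges leaving the path have weight at most $e^{2\gamma}$. The component of $u_0$ has more than $l+2$ nodes, so (1) has a solution $\mathbf x$.

The total flow out of any upper level set of $\mathbf x$ is at most $l+2$, so no edge carries more than $l+2$. Suppose $\mathbf x$ vanishes at some path node. Then $x_v\le l(l+2)e^{1-4\gamma}$ along the path, and the flow leaving the path is at most

$$e(b+1)(l+2)^3e^{-2\gamma}<1.$$

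But the path holds at most $l+1$ of the $l+2$ units, a contradiction. So the whole window is retrieved, and every round advances at least $L'$ hops or finishes. ∎

### A2.2 Proof of Theorem 5(i)

Colour the nodes independently and uniformly with $b^{2L}$ colours. Let $\mathbf g_v$ list the colours of $va$ for $|a|\le k_1$, and let $\mathbf e_v$ do the same for $|a|\le k_2$. Put $k=k_1+k_2$.

For $0\le j\le k$, let $j_1=\min(j,k_1)$. Say that $v$ *passes test $j$* if $v(w_{j_1+1}\cdots w_j)^{-1}$ has the colour of $u_{j_1}$. This can be decided from $(w,\mathbf g_s,\mathbf e_v)$. With probability $1-o(1)$, the node $s$ is tree-like and, for every $j$, the only node within distance $L+3$ of $s$ that passes test $j$ is $u_j$.

Give an edge weight $0$ if one endpoint passes a test $j<k$ and the other passes no test. Give all other edges weight $1$. Near $s$, its positive-weight component consists of $u_0,\dots,u_k$ and the descendants of $u_k$. This tree is spherically symmetric about $s$.

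Let $B=O(L+b^{L-k})$ be the number of its nodes of depth at most $L+1$, and place mass $B$ at $s$. Send one unit to each of these nodes. By symmetry, this flow comes from a potential that is positive at depths at most $L$ in the tree and zero elsewhere. That potential satisfies the optimality conditions of (1) with unit capacities. It retrieves $u_L$, within a set of diameter at most $2L+2\le h$. On the exceptional event, run the zero diffusion. ∎

### A2.3 A Certificate for the Budget

Sections A2.3–A2.6 prove Theorem 6. Put

$$k=\lfloor L/J\rfloor,\qquad\delta=\eta/20,\qquad Q=b^{\delta k},\qquad H=2k,\qquad R=\lceil\sqrt k\rceil.$$

Split the query word as

$$w=(\alpha_1\sigma_1\beta_1\omega_1)\cdots(\alpha_J\sigma_J\beta_J\omega_J)\,w'.$$

Each bracket has length $k$, each $\sigma_i$ is a letter, $|\alpha_i|=\lceil\log_bD_*+7\delta k\rceil$, and $|\beta_i|=\lceil\log_bD+7\delta k\rceil$. The common length $\ell$ of the $\omega_i$ is at least $\log_bB+6\delta k-3$. Hence

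$$5\delta k\le\ell\le k,\qquad b^{(1-\delta)\ell}>B.\tag{2}$$

Given all other letters, $\alpha_i$ and $\beta_i$ are independent and uniform on sets $\mathcal A$ and $\mathcal B$. At least $b^j/2$ words of length $j$ fit between any two given letters, so

$$|\mathcal A|\ge Q^6D_*,\qquad|\mathcal B|\ge Q^6D.\tag{3}$$

**The probe tree.** Let $\omega$ be a reduced word of length $\ell$. Its *base words* are the reduced concatenations $\omega_{\le j}z$ with $1\le j\le\ell$ and $|z|\le R$. Extend each base word by $\lceil b^{\delta k/2}\rceil$ independent uniform reduced continuations of length $H$, called *probes*. The resulting words are the *terminals*. Let $\mathcal T$ be the set of their prefixes.

No base word is a terminal, and $|\mathcal T|\le b^{\delta k/2+o(k)}$. Let $\mathcal T_1,\dots,\mathcal T_J$ be independently drawn probe trees for $\omega_1,\dots,\omega_J$. Together with the prefixes of $w$, they have at most $Q$ words. The total number of probes is also at most $Q$.

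**The certificate.** Write $x\star y=xy/(x+y)$, with $0\star0=0$ and $x\star\infty=x$. Given weights $W$ and a node $v$, let $W(a)$ be the weight of the last edge of the walk $a$ from $v$. Set $C(a)=\infty$ at terminals, and otherwise set

$$C(a)=\sum_{a'\text{ child of }a\text{ in }\mathcal T}W(a')\star C(a').$$

With $W_j=W(\omega_{\le j})$ and $C_j=C(\omega_{\le j})$, define

$$Z=\max_{1\le j<j'\le\ell}\ \frac{C_j}{W_{j'}}\prod_{j<i<j'}\Big(1+\frac{C_i}{W_i}\Big).$$

Put $Z=\infty$ if some $W_j=0$. Let $Z_i$ be the certificate of $\mathcal T_i$ placed at the path node $v_i$ where $\omega_i$ begins.

Call a seed *advanced* if it equals $sa$ for a reduced word $a$ of length at most $2h$ with prefix $\alpha_1\sigma_1\beta_1$.

**Lemma 7.** Suppose $s$ is tree-like and a subquery has no advanced seed. Suppose its diffusion retrieves a node $t$ as in Theorem 6, and retrieves no node $v_ia$ with $a$ a terminal of $\mathcal T_i$, for any $i$. Then $Z_i\le B$ for all $i$.

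*Proof.* Let $S$ be the retrieved component containing $t$. It lies within distance $2h$ of $s$. Set $\mathbf x$ to zero outside $S$, and put $\mathbf f=-\mathcal L\mathbf x$. Then $f_v=\mu_v-\Delta_v$ on $S$, and $f_v\ge0$ elsewhere. Since $\sum_vf_v=0$, the positive entries of $\mathbf f$ sum to at most $B$.

Identify the ball of radius $6h$ about $s$ with a tree of words. Below $\alpha_1\sigma_1\beta_1$ we have $\mathbf f\ge0$, and $f_t\ge1$. The flow $I(a)=W(a)(x_{\mathrm{parent}(a)}-x_a)$ into a node of this subtree is the sum of $\mathbf f$ over that node and its descendants. So $0\le I(a)\le B$, and $I(a)\ge1$ on the query path.

In a placed probe tree, induction from the terminals gives $I(a)\ge(W(a)\star C(a))\,x_{\mathrm{parent}(a)}$. At a terminal this holds because $x_a=0$. At any other node, summing over children gives $I(a)\ge C(a)x_a$. Therefore

$$W(a)\,x_{\mathrm{parent}(a)}\ge(W(a)+C(a))\,x_a,$$

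which yields the claim. Along the stretch, writing $x_j$ for the potential after $j$ letters, we obtain

$$B\ge C_jx_j,\qquad x_{i-1}\ge(1+C_i/W_i)\,x_i,\qquad W_{j'}x_{j'-1}\ge1.$$

In particular every $W_j$ is positive. Chaining these inequalities gives $B\ge Z$. ∎

### A2.4 Short Embeddings Do Not Locate the Path

Let $\mathcal S_1,\mathcal S_2$ be prefix-closed sets of at most $Q$ reduced words of length at most $5L$. Give every node a $D_*$-bit first code and a $D$-bit second code, both arbitrary functions of $G$. Let $\mathrm{view}_i(v)$ list the name and the $i$-th code of $va$ for each $a\in\mathcal S_i$. Let $\mathbf p'$ be any function of $G$ with at most $2\sqrt n$ bits.

**Lemma 8 (Decoupling).** Fix a letter $\sigma$ and sets $\mathcal A,\mathcal B$ as in (3), with every $\alpha\sigma\beta$ reduced and of length at most $L$. Let $\alpha\in\mathcal A$, $\beta\in\mathcal B$ and $u,v\in[n]$ be uniform and independent of each other and of $G$. For every fixed function $\Psi$ with values in $[0,1]$,

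$$\big|\mathbb E\Psi(\mathbf p',\alpha,\mathrm{view}_1(u),\beta,\mathrm{view}_2(u\alpha\sigma\beta))-\mathbb E\Psi(\mathbf p',\alpha,\mathrm{view}_1(u),\beta,\mathrm{view}_2(v))\big|=O(1/Q).$$

*Proof.* **Cutting edges.** Let $Y$ be a uniform set of $M=\lceil n/Q^2\rceil$ nodes. Obtain $G^-$ by deleting the $\sigma$-edge from $y$ to $y\sigma$ for each $y\in Y$. Give each node $z$ independent uniform priorities $U_z,U'_z\in[0,1]$. Call $z$ *left-marked* if $U_z\le Q/|\mathcal A|$, and *right-marked* if $U'_z\le Q/|\mathcal B|$. Given $\mathcal F=(Y,G^-,U,U')$, the map $y\mapsto y\sigma$ is a uniform bijection from $Y$ to a known set $Y'$.

**Records.** For $y\in Y$, consider those $\alpha\in\mathcal A$ whose walk $y\alpha^{-1}$ exists in $G^-$. Choose one whose endpoint $z$ minimises $U_z$, breaking ties in a fixed order. The *left record* of $y$ is $(\alpha,\mathrm{view}_1(z))$, provided that $z$ is left-marked and all walks of its view exist in $G^-$. Otherwise the record is void. Define the *right record* of $y'\in Y'$ in the same way from $y'\beta$, $U'$ and $\mathrm{view}_2$.

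Let $\psi(y,y')$ be the value of $\Psi$ on $\mathbf p'$ and these two records, or $0$ if either is void. Put

$$X=\frac1M\sum_{y\in Y}\psi(y,y\sigma),\qquad X'=\frac1{M^2}\sum_{y\in Y,\ y'\in Y'}\psi(y,y').$$

**Concentration.** Given $\mathcal F$, the array $\psi$ is determined by $\mathbf p'$ and the codes in the views of marked nodes. These fit in a string whose length $P$ is determined by $\mathcal F$, with

$$\mathbb EP\le nQ^2\Big(\frac{D_*}{|\mathcal A|}+\frac D{|\mathcal B|}\Big)+2\sqrt n=O(M/Q^2).$$

For a fixed string, $X$ has conditional mean $X'$. A transposition of the bijection changes $X$ by at most $2/M$. Azuma's inequality therefore makes $X-X'$ sub-Gaussian with variance proxy $4/M$. The actual string depends on the bijection, so we take the maximum over all $2^P$ strings. This gives

$$\mathbb E|X-X'|=O\big(\sqrt{(\mathbb EP+1)/M}\big)=O(1/Q).$$

**Identifying the means.** Choose $y$ uniformly from $Y$. It is a uniform node independent of $G$, and $Y\setminus\{y\}$ is uniform among the other nodes. Let $\alpha$ and $\beta$ minimise the priorities of $y\alpha^{-1}$ and $y\sigma\beta$ in the full graph. If $y$ is tree-like, they are independent and uniform given $(G,y)$. The records of $y$ and $y\sigma$ use these words and are not void, unless one of the following occurs.

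- A minimiser is unmarked. This has probability at most $2e^{-Q}$.
- One of the $O(Q)$ edges needed is the cut edge at $y$. This requires $\alpha\sigma\in\mathcal S_1$ or $(\sigma\beta)^{-1}\in\mathcal S_2$, and has probability $O(Q^{-5})$.
- One of these edges is another cut edge. This has probability $O(QM/n)=O(1/Q)$.

So $\mathbb EX$ is within $O(1/Q)$ of the first expectation in the lemma.

For $X'$, choose $y,\tilde y$ independently from $Y$, and use the records of $y$ and $\tilde y\sigma$. The pair $(y,\tilde y)$ is within $1/M$ in total variation of two independent uniform nodes. The same estimates put $\mathbb EX'$ within $O(1/Q)$ of the second expectation. ∎

**Lemma 9 (Seeds).** Some subquery has an advanced seed with probability $O(Q^{-1/2})$.

*Proof.* Condition on all letters outside $\alpha=\alpha_1$ and $\beta=\beta_1$, and put $\sigma=\sigma_1$. Let $\varphi(G,s,\alpha)$ be the fraction of $\beta\in\mathcal B$ for which some subquery has an advanced seed. We must bound $\mathbb E\varphi$.

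Cut and mark as above, now with $M=\lceil n/(Qh)\rceil$ and left records $(\alpha,s,\mathbf g_s)$. For $y\in Y$, use its record to compute the top $B$ right-marked nodes for every subquery and every $\beta$. Let $\Lambda(y)$ consist of all nodes within distance $2h$ of these in $G^-$. It is empty if the record is void. Then $|\Lambda(y)|\le2KB|\mathcal B|b^{2h}\le2b^{5h}$. Call $y$ a *hit* if $y\sigma\in\Lambda(y)$.

Given $\mathcal F$, the lists are determined by $\mathbf p$, the embeddings $\mathbf g$ of left-marked nodes, and the embeddings $\mathbf e$ of right-marked nodes. These take $P$ bits, with $\mathbb EP=O(n/Q^5)$.

Fix such a string. Any $i$ given nodes are all hits with probability at most $(2eb^{5h}/M)^i$, because $M(M-1)\cdots(M-i+1)\ge(M/e)^i$. Expanding over subsets of $Y$ gives

$$\mathbb E\big[(1+e^h)^{\#\text{hits}}\mid\mathcal F\big]\le(1+2e^{h+1}b^{5h}/M)^M\le e^{M/Q}.$$

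Sum over strings and apply Jensen's inequality. For the actual string, this gives $h\,\mathbb E[\#\text{hits}]\le\mathbb EP+M/Q$. So a uniform $y\in Y$ is a hit with probability $O(1/Q)$.

Now let $\alpha$ be the minimiser in the full graph and $s=y\alpha^{-1}$. As before, $(G,s,\alpha)$ has its original law up to the event that $y$ is not tree-like. Suppose $y$ is tree-like and $\varphi\ge Q^{-1/2}$. Advanced seeds for different $\beta$ are then distinct, so one of them is right-marked except with probability $e^{-\sqrt Q}$. That seed is also in the top $B$ among right-marked nodes. With probability $1-O(1/Q)$, the left record is intact and the walk from $y\sigma$ to that seed avoids the cut edges. Then $y$ is a hit.

Hence $\Pr(\varphi\ge Q^{-1/2})=O(1/Q)$, and $\mathbb E\varphi=O(Q^{-1/2})$. ∎

### A2.5 The Certificate at a Random Location

An *arc* is a pair $e=(v,\sigma)$ of a node and a letter. Its *children* are the $b$ arcs $(v\sigma,\sigma')$ with $\sigma'\ne\sigma^{-1}$. Probabilities over arcs refer to a uniform arc $e$ and a uniform child $e'$. The child is also a uniform arc.

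Cut $\omega$ into consecutive blocks of length $l_0=\lfloor\frac14\log_b\ell\rfloor$, ignoring a remainder. Call $\omega$ *balanced* if no word makes up more than a fraction $2b^{-l_0}$ of the blocks. Given earlier letters, a block equals any given word with probability at most $b^{-l_0}$. By Chernoff's bound, a uniform $\omega$ is unbalanced with probability

$$\exp\big(-\Omega(\ell^{3/4}/\log\ell)\big).\tag{4}$$

**Lemma 10 (Mixing).** Let $G$ satisfy the eigenvalue bound in (F), and put $\kappa=(1-1/b)^2(1-\lambda_*)$.

(i) If a set $U$ of arcs has density $p$, then $\Pr(e\notin U,\ e'\in U)\ge\kappa^2p(1-p)/8$.

(ii) Fix $\epsilon>0$. Let $\omega$ be balanced, and let $e_1,\dots,e_\ell$ be its arcs from a uniform starting node. Let $f$ map arcs to $[0,1]$. With probability $1-\ell^{-\Omega_\epsilon(1)}$, every interval $I\subseteq[\ell]$ satisfies $\sum_{j\in I}f(e_j)\ge|I|\,\mathbb Ef-\epsilon\ell$.

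*Proof.* Let $\mathsf P$ average over children, let $\mathsf R$ reverse arcs, and let $\Pi$ average over arcs with the same tail. Then $\mathsf P=\mathsf R(2\Pi-\mathsf I)\mathsf K$, where $\mathsf K=(1-\frac1b)\Pi+\frac1b\mathsf I$. Both $\mathsf R$ and $2\Pi-\mathsf I$ are isometries, and the latter commutes with $\mathsf K$. The operator $\Pi\mathsf R\Pi$ acts as the normalised adjacency matrix. So, on mean-zero functions,

$$\|\mathsf P^2\|=\|\mathsf K\mathsf R\mathsf K\|\le(1-\tfrac1b)^2\lambda_*+1-(1-\tfrac1b)^2=1-\kappa.$$

For $f=\mathbf 1_U$, part (i) follows from

$$2\Pr(e\notin U,\ e'\in U)=\mathbb E(f(e)-f(e'))^2\ge\|f-\mathsf Pf\|^2\ge\tfrac14\|f-\mathsf P^2f\|^2\ge\tfrac14\kappa^2p(1-p).$$

For (ii), call a block *deficient* if its average of $f$ is below $\mathbb Ef-\epsilon/3$. A uniform reduced word from a uniform node traces the stationary chain $\mathsf P$. Applying (C) at even and odd times shows that such a block is deficient with probability $\ell^{-\Omega_\epsilon(1)}$.

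Every block of $\omega$ starts at a uniform node, and the empirical law of the blocks is at most three times the uniform law. So the expected fraction of deficient blocks is $\ell^{-\Omega_\epsilon(1)}$. By Markov's inequality, this fraction is at most $\epsilon/3$ with the stated probability. Any interval then falls short of its mean by at most $2\epsilon\ell/3+2l_0\le\epsilon\ell$. ∎

**Lemma 11.** There is $c_0>0$ with the following property for large $L$. Let $G$ satisfy the eigenvalue bound in (F), let $\omega$ be balanced, and let $W\ge0$ be any symmetric weights. For a uniform starting node and independent probes,

$$\Pr\big(Z\le b^{(1-\delta)\ell}\big)\le k^{-c_0}.$$

*Proof.* Put $\sqrt\rho=\delta/(24b^2)$. Let $\theta$ be the smallest weight with $\Pr(W(e)\le\theta)\ge\rho$. If $\theta=0$, Lemma 10(ii) puts an edge of weight zero on the stretch with the required probability, and then $Z=\infty$. So assume $\theta>0$.

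**Step 1: most arcs have an escape route.** Delete the edges of weight below $\theta$, of which there are fewer than $\rho mn$. Then repeatedly delete nodes of degree at most one. Call what remains the *core*.

If $n'$ nodes are deleted, they meet at least $mn'$ edges of $G$, and at most $n'$ of these are removed during the pruning. Hence $(m-1)n'\le\rho mn$, and the core contains a fraction at least $1-2\rho$ of the arcs.

The non-backtracking walk on the core preserves the uniform law on core arcs. At most a fraction $4b\rho$ of core arcs have a child outside the core; call those arcs *exposed*. Call a core arc *healthy* if the walk from it has, in expectation, at most $\sqrt\rho H$ exposed arcs among its first $H$ arcs. By Markov's inequality, a fraction at least $1-5b\sqrt\rho$ of all arcs is healthy.

From a healthy arc, the walk meets at most $2\sqrt\rho H$ exposed arcs in that time with probability at least $1/2$. Each such continuation of length $H$ has probability at most $b^{-H+2\sqrt\rho H}$. So a fraction at least $\frac12b^{-2\sqrt\rho H}\ge\frac12b^{-\delta k/4}$ of all $b^H$ continuations stays in the core. A union bound over base words now shows that, with probability $1-e^{-\Omega(k)}$,

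$$C(a)\ge\theta/H\quad\text{for every base word }a\text{ whose last arc is healthy.}\tag{5}$$

**Step 2: local lower bounds on conductance.** Let $\Gamma_0(e)=\theta/H$ on healthy arcs and $0$ on the others. Define

$$\Phi_i(e)=W(e)\star\Gamma_i(e),\qquad\Gamma_{i+1}(e)=\max\Big\{\Gamma_0(e),\sum_{e'\text{ child of }e}\Phi_i(e')\Big\}.$$

Both sequences are nondecreasing in $i$. On the event (5), induction shows that $C(\omega_{\le j}z)$ is at least $\Gamma_i$ of its last arc whenever $|z|\le R-i$. In particular, $C_j\ge\Gamma_R(e_j)$.

Put $\xi(e)=\log(1+\Gamma_R(e)/W(e))$, with $\xi(e)=\infty$ if $W(e)=0$. Put $A=8\log b/(\kappa^2\rho(1-\rho))$ and $A'=A+\log b$. We claim that

$$\mathbb E\min(\xi,A')\ge(1-\delta/4)\log b-o(1).\tag{6}$$

**Step 3: proof of (6).** The interval $I^*=[\log\frac\theta{H+1},\ \log\theta+A']$ has length $O(\log k)$. By monotonicity, some $i<R$ satisfies

$$\int_{I^*}\Pr(\Phi_i\le e^\lambda<\Phi_{i+1})\,d\lambda\le|I^*|/R=o(1).$$

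Write $\Phi=\Phi_i$ and $\Gamma=\Gamma_{i+1}$. For each arc, the set $\{\lambda:\Phi_{i+1}\le e^\lambda<\Gamma\}$ has length at most $\xi$. So every interval $I\subseteq I^*$ of length $A'$ satisfies

$$\mathbb E\min(\xi,A')\ge\int_I\Pr(\Phi\le e^\lambda<\Gamma)\,d\lambda-o(1).\tag{7}$$

Let $\lambda_0$ be the least $\lambda\ge\log\frac\theta{H+1}$ with $\Pr(\log\Phi\le\lambda)\ge\rho$. Since $\Phi\le W$, we have $\lambda_0\le\log\theta$. Healthy arcs have $\Phi\ge\theta/(H+1)$. Together with the minimality of $\lambda_0$, this gives $\Pr(\log\Phi<\lambda_0)\le5b\sqrt\rho$. Take $I=[\lambda_0,\lambda_0+A']$.

*Case 1: $\Pr(\log\Phi>\lambda_0+A)\ge\rho$.* For $\lambda\in[\lambda_0,\lambda_0+A]$, the set $U=\{\log\Phi>\lambda\}$ has density in $[\rho,1-\rho]$. Also $\Gamma(e)\ge\Phi(e')$ for each child $e'$. By Lemma 10(i), the integral in (7) is at least $A\kappa^2\rho(1-\rho)/8=\log b$.

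*Case 2: $\Pr(\log\Phi>\lambda_0+A)<\rho$.* Let $\tau$ be the projection onto $I$. The integrand in (7) is at least $\Pr(\Gamma>e^\lambda)-\Pr(\Phi>e^\lambda)$. Since a uniform child is a uniform arc, the integral is at least

$$\mathbb E\Big[\tau(\log\Gamma(e))-\frac1b\sum_{e'\text{ child of }e}\tau(\log\Phi(e'))\Big].$$

The bracket is always nonnegative. If all children have $\log\Phi\in[\lambda_0,\lambda_0+A]$, then $\log\sum_{e'}\Phi(e')$ lies in $I$, and the AM–GM inequality makes the bracket at least $\log b$. This happens with probability at least $1-b(\rho+5b\sqrt\rho)\ge1-\delta/4$. This proves (6).

**Step 4: averaging along the stretch.** Apply Lemma 10(ii) with $\epsilon=\min\{\delta\rho/16,\ \delta/(4A')\}$ to three functions: the indicator of healthy arcs, the indicator of $W\le\theta$, and $\min(\xi,A')/A'$. With probability $1-k^{-\Omega(1)}$, there is a healthy $e_j$ with $j\le\delta\ell/8$, there is $j'\ge(1-\delta/8)\ell$ with $W_{j'}\le\theta$, and

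$$\sum_{j<i<j'}\xi(e_i)\ge\big(1-\tfrac34\delta-o(1)\big)\,\ell\log b.$$

Together with (5), this gives $Z\ge H^{-1}b^{(1-3\delta/4-o(1))\ell}>b^{(1-\delta)\ell}$. ∎

### A2.6 Proof of Theorem 6

Let $\mathcal E$ be the event that some subquery has $Z_i\le B$ for all $i\le J$.

Suppose the event in the theorem occurs, and take the first subquery that witnesses it. Given $(G,s,w)$, its retrieved set is independent of the probes. If $s$ is tree-like, each placed terminal is uniform on $b^H$ distinct nodes. So some terminal is retrieved with probability at most $QBb^{-H}\le1/Q$. By Lemmas 7 and 9, the probability in the theorem is at most $\Pr(\mathcal E)+O(Q^{-1/2})$.

The event $\mathcal E$ is determined by $w$, the probes, $(s,\mathbf g_s,\mathbf p)$, and the names and embeddings on the placed trees. We replace $v_J,v_{J-1},\dots,v_1$, in that order, by independent uniform nodes.

To replace $v_i$, condition on the probes, on the nodes already substituted, and on all letters outside $\alpha_i,\beta_i$. Apply Lemma 8 with these choices:

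- The node $u$ is the path node where $\alpha_i$ begins, and $\mathcal S_2=\mathcal T_i$.
- The set $\mathcal S_1$ consists of the earlier path and the earlier probe trees, rerooted at $u$.
- The first code is $\mathbf g$ if $i=1$ and $(\mathbf e,\mathbf g)$ otherwise. The second code is $\mathbf e$.
- The string $\mathbf p'$ consists of $\mathbf p$ and the views at the nodes already substituted. Those views take at most $Q(D+\lceil\log_2n\rceil)\le\sqrt n$ bits.

The $J$ replacements change $\Pr(\mathcal E)$ by $O(J/Q)$ in total.

Now condition on $(G,s,w)$. This fixes the $K$ weight functions, and the $J$ placed trees are independent. Suppose $G$ satisfies the bound in (F) and every $\omega_i$ is balanced. By (2) and Lemma 11, the conditional probability of $\mathcal E$ is at most

$$Kk^{-c_0J}\le L^{cJ}L^{-c_0J/3}=L^{-cJ},\qquad c=c_0/6.$$

Since $k\ge\sqrt L-1$, the errors from (F) and (4), together with $O(Q^{-1/2}+J/Q)$, total at most $e^{-L^{1/3}}$ for large $L$. ∎

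### A2.7 Proof of Theorems 5(ii) and 4(ii)

Theorem 5(ii) is Theorem 6 with $J=1$.

For Theorem 4(ii), use Theorem 6 with query length $L'$, $\eta=1/2$ and $J=\lceil\sqrt{L'/\log L'}\rceil$. Both $J\log L'$ and $\lfloor L'/J\rfloor$ are $\Theta(\sqrt{L'\log L'})$. If $c_1$ is small enough, the hypotheses hold and the probability bound is at most $2e^{-L'^{1/3}}$.

A successful $r$-round run advances at least $L'$ hops in some round. Fix a round and a position $j\le L-L'$. Consider the event that this round's query stage, started at $j$, retrieves some $u_{j'}$ with $j'\ge j+L'$.

The node $u_j$ is uniform and independent of $(G,w)$. Condition on the letters outside $w_{j+1}\cdots w_{j+L'}$. The law of this window has density at most $(b+1)/(b-1)\le2$ with respect to the uniform law on reduced words. The query stage is now a one-round retriever for the window, so the event has probability at most $4e^{-L'^{1/3}}$.

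There are at most $L^2$ pairs of a round and a position, and $L'\ge\log^4L$. The success probability is therefore at most $4L^2e^{-(\log L)^{4/3}}=o(1)$. ∎
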